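# The Price of Nonconvexity in Sampling under Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how gradient noise affects the cost of sampling from smooth non-log-concave distributions in high dimension. The target has an $L$-smooth potential and log-Sobolev constant $C_\pi$. The stochastic gradients have $p$-th central moment at most $\sigma^p$ for some $p\in(1,2]$. For total variation accuracy $\epsilon$, put
$$\kappa=LC_\pi,\qquad S=(\sigma\sqrt{C_\pi})^{\frac p{p-1}}\,\epsilon^{-\frac1{p-1}}.$$
Even for $p=2$, the best known query bounds were $\Omega(S)$ and $\widetilde O(\kappa\sqrt d\,(1+S))$. We show that neither is tight. We give a sampler that uses $\widetilde O(\kappa\sqrt d+\sqrt\kappa\,S)$ queries. We also prove that every algorithm with a fixed query budget needs $\widetilde\Omega(\sqrt\kappa\,S)$ queries when $d\ge\kappa^4$ and $\epsilon\lesssim\kappa^{-1/2}$, even from a warm start. In this range the $\epsilon$-dominant term of the complexity is therefore $\widetilde\Theta(\sqrt\kappa\,S)$, which equals $\widetilde\Theta(\sqrt\kappa\,C_\pi\sigma^2/\epsilon)$ when $p=2$.

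## 1 Introduction

Large-scale methods for sampling from $\pi\propto e^{-F}$ replace $\nabla F$ by an unbiased estimate (Welling and Teh, 2011). In many learning problems $F$ is nonconvex and the estimate is heavy-tailed (Şimşekli et al., 2019). The usual models for these two features are an isoperimetric inequality for $\pi$ and a bounded $p$-th moment for the noise.

Chen, Chewi, Daskalakis and Rakhlin (2026), abbreviated CCDR below, recently identified how the cost of sampling depends on the accuracy. For smooth log-Sobolev targets and variance $\sigma^2$, their bounds on the number of queries are
$$\Omega\Big(\frac{C_\pi\sigma^2}{\epsilon}\Big)\qquad\text{and}\qquad\widetilde O\Big(\kappa\sqrt d+\kappa\sqrt d\,\frac{C_\pi\sigma^2}{\epsilon}\Big).$$
The powers of $\epsilon$ agree, but the coefficients differ by $\kappa\sqrt d$. Ou and Wang (2026) showed that the lower bound has the right coefficient for strongly log-concave targets in fixed dimension. This leaves the following question:

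*Beyond log-concavity, does gradient noise only add to the cost of sampling, or is its cost multiplied by the dimension and the condition number?*

We find that the multiplier is $\sqrt\kappa$.

For the upper bound, we split the problem into about $\kappa$ convex subproblems and solve each in Hellinger distance. Hellinger errors add in squares, so accuracy $\epsilon/\sqrt\kappa$ per subproblem suffices.

For the lower bound, we hide about $\kappa$ small tilts inside thin potential barriers. A rare large gradient reveals one tilt, and knowing one tilt produces only a $1/\sqrt\kappa$ fraction of the effect of knowing them all.

**Our contributions.**

- **A dimension-free noise term.** We sample log-Sobolev targets with $\widetilde O(\kappa\sqrt d+\sqrt\kappa\,S)$ queries for every $p\in(1,2]$, without a warm start. For $p=2$ this improves the noise term of CCDR by $\sqrt{\kappa d}$. The same bound holds under a Poincaré inequality from a warm start.
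- **Hellinger accuracy under heavy tails.** We solve the convex subproblems with a momentum method whose Hellinger error is nearly linear in the bias caused by discarding large gradients.
- **A matching lower bound.** For $d\ge\kappa^4$, we prove that $\widetilde\Omega(\min\{\sqrt\kappa,1/\epsilon\}\,S)$ queries are necessary. To our knowledge, this is the first proof that nonconvexity increases the cost of gradient noise in sampling.

## 2 Related Work

**Sampling with stochastic gradients.** Stochastic-gradient Langevin methods were analyzed by Dalalyan and Karagulyan (2019) and Das et al. (2023). The latter use cancellation of the noise inside a chain rule for relative entropy. Huang et al. (2024) and CCDR use stochastic gradients in the proximal sampler of Lee et al. (2021). CCDR also prove the lower bound $\Omega(S)$ for all $p>1$, by hiding a Gaussian shift in a rare oracle response. Our hard instances use their rare-response mechanism.

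With exact gradients, the dimension dependence can be reduced below $\sqrt d$ (Yuan et al., 2026; Guo et al., 2026), and Zhou and Suzuki (2026) give lower bounds. We do not optimize this noise-independent term.

**Momentum samplers and their analysis.** Our inner method modifies the bouncy particle sampler (Bouchard-Côté et al., 2018) and its Gaussian-reference form (Bierkens et al., 2020). Such processes are known to preserve the target under unbiased gradient noise (Pakman et al., 2017).

The use of a Brenier map as an entropy corrector is due to Lu (2026). Monmarché and Wang (2026) and Lu and Luo (2026) study entropy decay for piecewise deterministic samplers. Our $L^2$ estimate follows the approach of Cao et al. (2023) and Lu and Wang (2022). We also use the identity for exponentially distributed step lengths from Zhang and Cutkosky (2024). Our additions are an auxiliary scalar momentum, a damping rule that caps the query rate, and the Hellinger analysis.

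## 3 Preliminaries

We identify laws with their densities and write $\gamma$ for a standard Gaussian law. The letters $c,C$ denote positive absolute constants that may change between lines. Set $q=p/(p-1)$. Tildes hide polylogarithmic factors in the problem parameters, and the hidden constants and exponents may depend on $p$.

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

**Assumption 3.1.** The target $\pi\propto e^{-F}$ on $\mathbb R^d$ and its oracle have the following properties.

- The **potential** $F$ is $C^2$, with $\|\nabla^2F\|\le L$.
- The **target** satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(\psi^2)\le2C_\pi\mathbb E_\pi\|\nabla\psi\|^2$.
- The **initial law** $\rho_0$ satisfies $\log(1+\chi^2(\rho_0\|\pi))\le\Delta$, where $\Delta\ge1$.
- A **query** at $x$ returns a fresh draw $g$ from a law depending only on $x$, with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$.

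We put $\kappa=LC_\pi\ge1$ and $S=(\sigma\sqrt{C_\pi})^q\epsilon^{1-q}$.

**Definition 3.2 (Query complexity).** Consider randomized algorithms that receive the parameters and a draw from $\rho_0$. Let $T^\star$ be the least $T$ for which such an algorithm makes at most $T$ queries on every run and has output law within total variation $\epsilon$ of $\pi$ on every instance.

The Hellinger distance is defined by $\mathsf H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$. It satisfies $\mathrm{TV}\le\mathsf H$, $\mathsf H^2\le2\,\mathrm{TV}$ and $\mathsf H^2\le\mathrm{KL}$. We repeatedly use the entropy inequality
$$\mathbb E_\rho\psi\le\mathrm{KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^\psi.\tag{1}$$

## 4 Convex-to-nonconvex conversion

> **Algorithm 1: Proximal sampler (Lee et al., 2021).** Draw $x_0\sim\rho_0$. For $k=1,\dots,N$:
>
> 1. Draw $y_k\sim\mathcal N(x_{k-1},I/(2L))$.
> 2. Draw $x_k$ from $\pi_{y_k}(x)\propto\exp(-F(x)-L\|x-y_k\|^2)$.

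Let $\rho_N$ be the law of $x_N$ when Step 2 is exact. The output has two sources of error: the distance from $\rho_N$ to $\pi$, and the implementation of Step 2. Proofs for this section are in Appendix A.

### 4.1 Bounding the two errors

**Lemma 4.1 (Chen et al., 2022).** Under Assumption 3.1,
$$\mathrm{KL}(\rho_N\|\pi)\le\big(1+\tfrac1{2\kappa}\big)^{-2N}\,\mathrm{KL}(\rho_0\|\pi).$$
If $C_\pi$ is only a Poincaré constant, the same inequality holds for $\chi^2$.

**Proposition 4.2.** Let $D^2=36N(\Delta+d)/\epsilon$. Suppose Step 2 is implemented with Hellinger error at most $\delta$ whenever $\|\nabla F(y_k)\|\le D\sqrt L$. Then
$$\mathrm{TV}(\mathrm{Law}(x_N),\rho_N)\le2\sqrt N\,\delta+\epsilon/4.$$

### 4.2 The subproblem after conversion

A *standard problem* with parameters $(G,\sigma)$, where $G\ge1$, asks for a sample from
$$\nu\propto e^{-f(x)-\|x\|^2/2}.$$
Here $f$ is convex and $C^2$, with $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le G$. It has an oracle as in Assumption 3.1 with noise level $\sigma$.

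**Lemma 4.3.** Let $\|\nabla F(y)\|\le D\sqrt L$ and $\delta\in(0,1/2)$. One can sample $\pi_y$ with Hellinger error $C\delta$ by making $\widetilde O(1+(\sigma/\sqrt L)^q)$ queries and solving one standard problem to Hellinger error $\delta$. That problem has $G=C(\sqrt d+\sqrt{\log(1/\delta)})$ and noise level $C\sigma/\sqrt L$. The dependence on $D$ is polylogarithmic.

## 5 Algorithm: reflected momentum

Throughout this section we consider a standard problem. The state is $Z=(x,V)$, where $V=(v,w)\in\mathbb R^d\times\mathbb R$. The scalar $w$ decreases at rate $a$ between queries and is replenished by reflections. It acts as the vertical velocity of a particle bouncing on the graph of $f/a$.

> **Algorithm 2: One epoch.** The input is a point $x$ and parameters $a\ge2G$ and $R\ge2$. Put $\Lambda=4aR$, draw $V\sim\gamma$, and repeat:
>
> 1. **Flight.** Draw $t$ from the exponential law of rate $\Lambda+1$, and set
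> $$(x,v,w)\leftarrow(x\cos t+v\sin t,\ v\cos t-x\sin t,\ w-at).$$
> 2. **Stop.** With probability $1/(\Lambda+1)$, return $x$.
> 3. **Kick.** Query $g$ at $x$. Put $n=(g,-a)$ and $\alpha=\langle n,V\rangle/\Lambda$, and draw $U$ uniformly from $(0,1)$. If $\|g\|\le a$ and $U<\alpha$, change the component of $V$ along $n$: negate it if $U\le1/2$, and halve it otherwise.

**Notation.**

- $P$ is the Markov kernel of one epoch on positions.
- For an input law $\rho$, $\mu$ is the law of the full state when the epoch stops. Its position marginal is $\rho P$.
- $\mathsf k(x)=\mathrm{KL}(\mu(V\mid x)\|\gamma)$, and $\bar{\mathsf k}=\mathbb E_\mu\mathsf k(x)$.
- $\beta=\sigma^p(2/a)^{p-1}$ measures the bias from discarding large gradients.

**Organization.** We state three estimates for $P$, all proved in Appendix B. The first two control relative entropy from any start. The third gives mixing from a warm start.

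### 5.1 Heavy-tail control of relative entropy

**Proposition 5.1.** If $\mathrm{KL}(\rho\|\nu)<\infty$, then
$$\mathrm{KL}(\rho P\|\nu)+\bar{\mathsf k}/2\le\mathrm{KL}(\rho\|\nu)+9\beta^2+\Lambda e^{-R^2/8}.$$

The bias enters as $\beta^2$. This is what will give a Hellinger error nearly linear in $\beta$.

**Proposition 5.2.** If $\mathrm{KL}(\rho\|\nu)<\infty$ and $R\beta\le1$, then
$$\mathrm{KL}(\rho P\|\nu)\le C(\bar{\mathsf k}+\log a).$$

### 5.2 Mixing from a warm start

**Proposition 5.3.** If $\beta\le1$ and $\rho\le W\nu$, then for all $j\ge1$,
$$\mathrm{TV}(\rho P^j,\nu)\le\sqrt W\,e^{-cj}+j\big(3\beta R+CWa\,e^{-R^2/2}\big).$$

## 6 Sampling Guarantees and a Matching Lower Bound

We first solve the standard problem, then apply the conversion of Section 4, and finally prove the lower bound.

### 6.1 Hellinger accuracy under heavy tails

**Theorem 6.1.** For $\delta\in(0,1/2)$, a standard problem can be solved to Hellinger error $\delta$ with $\widetilde O(G+\sigma^q\delta^{1-q})$ queries on every run.

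*Proof.* Put $\ell=\log(a/\delta)$ and $R=C_1\sqrt\ell$. Let $a$ be the least of $2G,4G,8G,\dots$ for which $\beta\le c_1\delta/\ell^2$. Then $a=\widetilde O(G+\sigma^q\delta^{1-q})$. We take $C_1$ large and then $c_1$ small. The other constants below do not depend on these choices. The sampler starts from $\gamma$ and repeats Algorithm 2.

**Part 1. Reaching constant accuracy.** Eliminating $\bar{\mathsf k}$ from Propositions 5.1 and 5.2 gives
$$\mathrm{KL}(\rho P\|\nu)\le(1-c)\,\mathrm{KL}(\rho\|\nu)+C\log a.$$
Let $K$ be a sufficiently large constant multiple of $\log a$, and define
$$\mathcal C=\{\rho:\ \mathrm{KL}(\rho\|\nu)\le G^2+2K+3\}.$$
From any law in $\mathcal C$, the relative entropy falls below $K$ in $O(\log a)$ epochs and stays there. Gaussian concentration gives $\mathrm{KL}(\gamma\|\nu)\le G^2/2$, so both $\gamma$ and $\nu$ lie in $\mathcal C$.

If $\mathrm{KL}(\rho\|\nu)\le K$, then $\mathbb E_\rho\log_+(\rho/\nu)\le K+1$. By Markov's inequality, $\rho$ is within total variation $1/20$ of a law bounded by $W\nu$, where $W=2e^{20(K+1)}=a^{O(1)}$. Apply Proposition 5.3 to that law with $j=O(\log a)$.

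Altogether, there is $j_0=O(\log a)$ such that $Q=P^{j_0}$ satisfies
$$\mathrm{KL}(\rho Q\|\nu)\le K,\qquad\mathrm{TV}(\rho Q,\nu)\le1/4\qquad\text{for all }\rho\in\mathcal C.$$

**Part 2. Forgetting the start.** For $\rho,\rho'\in\mathcal C$, the laws $\rho Q$ and $\rho'Q$ have a common part of mass $1/2$. Removing it gives
$$\rho Q-\rho'Q=\tfrac12(\rho_1-\rho_1'),$$
for probability laws $\rho_1\le2\rho Q$ and $\rho_1'\le2\rho'Q$. Each has relative entropy at most $\log2+2(K+1)$, so each lies in $\mathcal C$. By induction, $\mathrm{TV}(\gamma Q^i,\nu Q^i)\le2^{-i}$. Hence $\mathsf H(\gamma P^j,\nu P^j)\le\delta/2$ for some $j=O(\ell^2)$.

**Part 3. Final error.** Iterating Proposition 5.1 from $\nu$ gives
$$\mathsf H^2(\nu P^j,\nu)\le j\big(9\beta^2+\Lambda e^{-R^2/8}\big)\le\delta^2/4.$$
Thus $\mathsf H(\gamma P^j,\nu)\le\delta$.

Finally, cut off each epoch after $\lceil(\Lambda+1)\log(j/\delta^2)\rceil$ queries. This changes the run with probability at most $\delta^2$, so the Hellinger error is at most $3\delta$. The number of queries is $\widetilde O(a)$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

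### 6.2 Sampling guarantee under heavy tails

**Theorem 6.2.** Under Assumption 3.1, for all $p\in(1,2]$ and $\epsilon\in(0,1/2)$,
$$T^\star=\widetilde O\big(\kappa\sqrt d+\sqrt\kappa\,S\big),$$
with polylogarithmic dependence on $\Delta$. If $C_\pi$ is only a Poincaré constant, then $\widetilde O(\Delta\kappa\sqrt d+\Delta^{(q+1)/2}\sqrt\kappa\,S)$ queries suffice.

*Proof.* By Lemma 4.1, $\mathrm{TV}(\rho_N,\pi)\le\epsilon/4$ for $N=O(\kappa\log(\Delta/\epsilon))$. In the Poincaré case, $N=O(\kappa(\Delta+\log(1/\epsilon)))$ suffices.

Use Lemma 4.3 and Theorem 6.1 to implement each step with Hellinger error $\delta=\epsilon/(4\sqrt N)$. By Proposition 4.2, the total error is at most $\epsilon$. The number of queries is
$$N\cdot\widetilde O\big(\sqrt d+(\sigma/\sqrt L)^q\delta^{1-q}\big)=\widetilde O\big(N\sqrt d+N^{(q+1)/2}\kappa^{-q/2}S\big).$$
Substituting the two values of $N$ proves the theorem. ∎

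### 6.3 Lower bound

**Theorem 6.3.** There are an absolute constant $\kappa_0$ and constants $c_p>0$ such that, for $\kappa\ge\kappa_0$, $d\ge\kappa^4$, $\sigma>0$ and $\epsilon\le1/200$,
$$T^\star\ge c_p\,\frac{\min\{\sqrt\kappa,\,1/\epsilon\}}{(\log\kappa)^{q-1}}\,S.$$
This holds even if $\rho_0$ is known to the algorithm and $\chi^2(\rho_0\|\pi)\le1$.

We first describe the targets. Let $m$ be a large integer, and put $\tau=m^{-1/2}$ and $\delta=96\epsilon\tau$. Split $x\in\mathbb R^{m^4}$ into $m$ blocks $x^b\in\mathbb R^{m^3}$. Let $\pi_0\propto e^{-F_0}$ be the product of copies of
$$\nu_1(t)\propto\frac{\tau^2+t^2}{\tau+t^2}\,e^{-t^2/2}.$$
This is a Gaussian with a thin barrier at the origin.

Fix a smooth odd nondecreasing function $\phi$ that equals $1$ on $[1,\infty)$. For $u\in\mathbb R^{m^3}$, $j\in[m^3]$ and $s\in\{\pm1\}$, define
$$\Sigma(u)=\sum_i\zeta(u_i/\tau),\qquad\omega(u)=\zeta\Big(\frac{\Sigma(u)}{240m^2}\Big),\qquad h_{j,s}(u)=\delta s\,\omega(u)\,\phi(u_j/\tau).$$
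The function $h_{j,s}$ favors one side of the barrier in coordinate $j$. The factor $\omega$ switches it off if a query places too many coordinates in their barriers.

For $\theta=((j_b,s_b))_{b\le m}$, let
$$\pi_\theta(x)\propto\pi_0(x)\exp\Big(\sum_bh_{j_b,s_b}(x^b)\Big),\qquad Y_\theta(x)=\sum_bs_b\,\mathrm{sign}(x^b_{j_b}).$$
Finally, set $I_j(u)=\mathbf 1\{|u_j|<\tau,\ \Sigma(u)<480m^2\}$.

**Lemma 6.4.** For all sufficiently large $m$, all $\epsilon\le1/200$ and all $\theta$:

1. $\pi_\theta$ has a $Cm$-smooth potential and log-Sobolev constant at most $C$, and $\chi^2(\pi_0\|\pi_\theta)\le1$.
2. For all $u$, $\|\nabla h_{j,s}(u)\|\le\eta\,(I_j(u)+1/m)$ with $\eta=C\epsilon$, and $m^{-3}\sum_jI_j(u)\le480/m$.
3. $\mathbb E_{\pi_\theta}\sin(\tau Y_\theta)\ge3\epsilon$.

The proof of Lemma 6.4 is in Appendix C.

*Proof of Theorem 6.3.* Rescaling space preserves $\kappa$ and $S$. We may therefore assume that $C_\pi\ge1$ is the constant in Lemma 6.4, and take $m=\lfloor c\kappa\rfloor$. Fill any remaining dimensions with independent standard Gaussians, and let $\rho_0=\pi_0$. Draw $\theta$ uniformly. Consider an $\epsilon$-accurate algorithm with budget $T$ and output $X$.

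**Part 1. The oracle.** At a query $x$, put $e_b=\nabla h_{j_b,s_b}(x^b)$. Call block $b$ *active* if $I_{j_b}(x^b)=1$, and let $J(x)$ count the active blocks. Then $\sum_b\|e_b\|\le\eta(J(x)+1)$.

For $M>0$, define an oracle $\mathcal O_M$ as follows. Each block *fires* independently with probability $r_b=\min\{1,\|e_b\|/M\}$. The response is $\nabla F_0(x)$, with $e_b/r_b$ subtracted in each block that fires.

This oracle is unbiased. Its noise $\xi_b$ in block $b$ satisfies $\mathbb E\|\xi_b\|^p\le2\|e_b\|M^{p-1}$. The blocks are orthogonal and $p\le2$, so
$$\mathbb E\|\xi\|^p\le\sum_b\mathbb E\|\xi_b\|^p\le2\eta\,(J(x)+1)\,M^{p-1}.$$

Set $J_0=(q+1)\log m$, and choose $M$ so that $2\eta(J_0+1)M^{p-1}=\sigma^p$. The actual oracle uses $\mathcal O_M$ where $J(x)\le J_0$. Elsewhere it uses $\mathcal O_{M'}$ with $M'=Mm^{1-q}$. Since $(M')^{p-1}=M^{p-1}/m$ and $J\le m$, the moment bound holds at every point.

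Put
$$r=\eta/M=(2J_0+2)^{q-1}(\eta/\sigma)^q.$$
If $Tr>1$, the claimed bound already holds. Assume from now on that $Tr\le1$.

**Part 2. Few blocks are revealed.** First run the algorithm against $\mathcal O_M$ everywhere. Let the history contain the algorithm's randomness, all responses, and the pair $(j_b,s_b)$ of every block that has fired.

The likelihood of a history factors over blocks. Hence the parameters of the unfired blocks are conditionally independent. For an unfired block, the likelihood is $\prod_t(1-r_b(x_t))\le1$. By Lemma 6.4(2), its average under the prior is at least $1-481\,Tr/m\ge1/2$. So the posterior of that block is at most twice its prior.

It follows that, at the next query, the unfired blocks are independently active with probability at most $C/m$ each. They also fire independently with probability at most $Cr/m$ each.

Let $K_t$ count the blocks that have fired by time $t$. Multiplying conditional moment generating functions gives $\mathbb Ee^{K_t}\le e^{CTr}\le C$. Since $J(x_t)$ is at most $K_{t-1}$ plus the number of active unfired blocks, we obtain
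$$\mathbb EK_T\le CTr,\qquad\mathbb Ee^{J(x_t)}\le C.\tag{2}$$

**Part 3. Few blocks give little correlation.** Firing probabilities do not depend on the signs. So, given the final history and all indices $j_b$, the signs of the unfired blocks are independent and uniform.

Write $Y_\theta(X)=Y'+Y''$, where $Y'$ sums over the fired blocks. Then $|Y'|\le K_T$, and $Y''$ is conditionally symmetric. Therefore
$$\mathbb E\sin(\tau Y_\theta(X))=\mathbb E[\sin(\tau Y')\cos(\tau Y'')]\le\tau\,\mathbb EK_T\le CTr/\sqrt m.\tag{3}$$

**Part 4. Returning to the actual oracle.** Couple the two oracles with the same uniform random variables. Their responses differ only if $J(x_t)>J_0$ and some block fires under $\mathcal O_{M'}$. Given $\theta$ and the query, such a firing has probability at most $\eta(m+1)/M'\le2rm^q$. By (2), the two runs differ with probability at most
$$T\cdot Ce^{-J_0}\cdot2rm^q\le CTr/m.$$
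Thus (3) also holds for the actual oracle, with a larger constant.

On the other hand, $\epsilon$-accuracy and Lemma 6.4(3) give $\mathbb E\sin(\tau Y_\theta(X))\ge3\epsilon-2\epsilon=\epsilon$. Hence $T\ge c\epsilon\sqrt m/r$, which is the claimed bound. ∎

**Corollary 6.5.** If $\kappa\ge\kappa_0$, $d\ge\kappa^4$, $\epsilon\le\min\{1/200,\kappa^{-1/2}\}$ and $S\ge\sqrt{\kappa d}$, then
$$T^\star=\widetilde\Theta\Big(\sqrt\kappa\,(\sigma\sqrt{C_\pi})^{\frac p{p-1}}\,\epsilon^{-\frac1{p-1}}\Big).$$

**Discussion of rates.** For fixed $\kappa$, $d$ and $\sigma\sqrt{C_\pi}>0$, the last two conditions hold once $\epsilon$ is small enough. The log-Sobolev inequality implies the Poincaré inequality, so the corollary also holds for Poincaré targets with $\Delta=O(1)$. In the convex setting of Theorem 6.1, the noise term has no polynomial dependence on smoothness. The factor $\sqrt\kappa$ is therefore caused by nonconvexity.

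## 7 Conclusion and Discussion

For smooth log-Sobolev targets in high dimension, the $\epsilon$-dominant term of the query complexity is $\sqrt\kappa\,S$ up to logarithmic factors, for every $p\in(1,2]$. When $p=2$, this lies strictly between the previous bounds $C_\pi\sigma^2/\epsilon$ and $\kappa\sqrt d\,C_\pi\sigma^2/\epsilon$.

**On the range of the lower bound.** Theorem 6.3 concerns fixed budgets, as does the lower bound of CCDR. The proof uses the budget to ensure that few blocks are revealed. An algorithm that knows many blocks can activate them together, forcing the oracle to divide its moment bound among them. For the same reason, our bounds match only when $\epsilon\lesssim\kappa^{-1/2}$. We have not optimized the threshold $d\ge\kappa^4$.

**An open question.** *Is the factor $\sqrt\kappa$ still necessary at constant accuracy, or when only the expected number of queries is bounded?*

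# Supplementary Material

## A Missing Proofs of Section 4

### Proof of Proposition 4.2

Smoothness gives $e^{-F(x)+\langle u,\nabla F(x)\rangle}\le e^{-F(x-u)+L\|u\|^2/2}$. Integrating in $x$ and averaging over $u\sim\mathcal N(0,I/(2L))$ yields
$$\mathbb E_\pi e^{\|\nabla F\|^2/(4L)}\le2^{d/2}.$$
Along the exact chain, $\mathrm{KL}(\rho_k\|\pi)\le\Delta$. By (1), $\mathbb E\|\nabla F(x_k)\|^2\le4L(\Delta+d)$, and hence $\mathbb E\|\nabla F(y_k)\|^2\le9L(\Delta+d)$.

Call $y$ *bad* if $\|\nabla F(y)\|>D\sqrt L$. The exact chain meets a bad point with probability at most $\epsilon/4$.

Define a hybrid chain that uses the exact kernel at bad points and the implementation elsewhere. Each of its steps has Hellinger affinity at least $1-\delta^2/2$ with the exact step. Integrating backwards in time, the two path laws have affinity at least $(1-\delta^2/2)^N$. Their total variation distance is therefore at most $\sqrt N\delta$.

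The implemented chain agrees with the hybrid until a bad point occurs. Under the hybrid, this has probability at most $\epsilon/4+\sqrt N\delta$. The triangle inequality completes the proof. ∎

### Proof of Lemma 4.3

After rescaling, the potential of $\pi_y$ is $U(u)=F(y+u/\sqrt L)+\|u\|^2$. It satisfies $I\preceq\nabla^2U\preceq3I$, and its oracle has noise level $\sigma'=\sigma/\sqrt L$. Its minimizer $u^*$ has norm at most $D$.

**Part 1. Centering.** For independent centered vectors, symmetrization gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le4\,\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{p/2}\le4\sum_i\mathbb E\|\xi_i\|^p.$$
So a mean of $O(1+\sigma'^q)$ queries has error at most $1/6$ with probability at least $3/4$. Form $O(\log(1/\delta'))$ such means, and select one that lies within $1/3$ of more than half of them. With probability at least $1-\delta'$, this gives an estimate $\hat g$ with error at most $1/2$.

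The map $u\mapsto u-\nabla U(u)/2$ is a $1/2$-contraction. Hence $\lceil\log_2(2D)\rceil$ steps $u\leftarrow u-\hat g/2$ reach a point within distance $1$ of $u^*$. Choose $\delta'$ so that the total failure probability is at most $\delta^2$. Translate the point found to the origin.

**Part 2. A Lipschitz potential.** Put $f_0=U-\|\cdot\|^2/2$. Then $0\preceq\nabla^2f_0\preceq2I$ and $\|\nabla f_0(u)\|\le3+2\|u\|$. Set
$$r=1+\sqrt d+2\sqrt{\log(1/\delta)},\qquad\Psi(u)=\zeta\big(\|u\|/(2r)\big)\,u.$$
We have $\|\Psi\|\le4r$ and $\|\nabla\Psi\|\le C$. Also $\|\nabla^2\langle e,\Psi\rangle\|\le C/r$ for every unit vector $e$. Thus $f_0\circ\Psi$ has gradient norm at most $Cr$ and Hessian norm at most $C$. Its Hessian is positive semidefinite outside the annulus $2r\le\|u\|\le4r$.

Choose a $C^2$ function $\varpi$ that vanishes on $[0,r]$ and has $0\le\varpi''\le1$, with $\varpi''=1$ on $[3r/2,4r]$ and $\varpi''=0$ beyond $5r$. The function $\varpi(\|u\|)$ is convex, with gradient norm at most $4r$ and Hessian at most $I$. On the annulus its Hessian is at least $I/4$.

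For a large constant $C'$, the function
$$f=f_0\circ\Psi+C'\varpi(\|\cdot\|)$$
therefore defines a standard problem with $G=Cr$. By the chain rule, one query at $\Psi(u)$ gives an unbiased gradient of $f$ with noise level $C\sigma'$.

The potentials $U$ and $f+\|\cdot\|^2/2$ are $1$-strongly convex and agree on the ball of radius $r$. So they have the same minimizer. Any $1$-strongly log-concave law with mode $u^*$ satisfies
$$\mathbb P\big(\|u-u^*\|>\sqrt d+t\big)\le e^{-t^2/2}.$$
Both laws thus give the ball mass at least $1-\delta^2$, and their total variation distance is at most $2\delta^2$. Adding the centering and sampling errors gives Hellinger error $C\delta$. ∎

## B Missing Proofs of Section 5

Let $\Pi=\nu\otimes\gamma\propto e^{-\mathcal E}$, where $\mathcal E(Z)=f(x)+\|Z\|^2/2$. Write
$$\xi=g-\nabla f(x),\qquad n_0=(\nabla f(x),-a),\qquad z=\frac{\langle n,V\rangle}{\|n\|},\qquad z_0=\frac{\langle n_0,V\rangle}{\|n_0\|}.$$
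A dot denotes the derivative along the flight $\dot x=v$, $\dot v=-x$, $\dot w=-a$. This flow preserves volume, and $\dot{\mathcal E}=\langle n_0,V\rangle$. Flights increase $\|Z\|$ at rate at most $a$, and kicks do not increase it. So second moments stay finite.

We have $\min\{1,t\}\le t^{p-1}$. Also, $\|g\|>a$ implies $\|\xi\|>a/2$ and $\|n\|\le3\|\xi\|$. Consequently,
$$\mathbb E_g\big[\|\xi\|\min\{1,2\|\xi\|/a\}\big]\le\beta,\qquad\mathbb E_g\big[\|n\|;\ \|g\|>a\big]\le3\beta.\tag{4}$$
By (1), for every unit vector $e$,
$$\|\mathbb E_\mu[V\mid x]\|^2\le2\mathsf k(x),\qquad\mathbb E_\mu[\langle e,V\rangle^2\mid x]\le4\mathsf k(x)+2.\tag{5}$$

Let $\mathsf K$ be the kick kernel. When $\|g\|\le a$, it applies the reflection $S_1$ with probability $\mathsf p_1=\min\{\alpha_+,\frac12\}$. It applies the halving map $S_2$ with probability $\mathsf p_2=\min\{(\alpha-\frac12)_+,\frac12\}$.

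Put $\mu_0=\rho\otimes\gamma$. The number of kicks in an epoch is geometric. So $\mu$ is obtained by one random flight from
$$\tilde\mu=\frac{\mu_0+\Lambda\,\mu\mathsf K}{\Lambda+1}.$$
Let $\Phi$ be a $C^1$ function such that $\Phi$ and $\dot\Phi$ grow at most quadratically. Integration by parts in the exponential flight time gives $(\Lambda+1)(\mathbb E_\mu\Phi-\mathbb E_{\tilde\mu}\Phi)=\mathbb E_\mu\dot\Phi$. Equivalently,
$$\mathbb E_\mu\Phi-\mathbb E_{\mu_0}\Phi=\mathbb E_\mu\big[\dot\Phi+\Lambda(\mathsf K\Phi-\Phi)\big].\tag{6}$$

### Proof of Proposition 5.1

**Part 1. An entropy identity.** Consider the convex functional $\varrho\mapsto\int\varrho\log(1+\varrho)$. It is finite at $\mu_0$, and flights do not increase it. Given $g$, a kick splits a density into three pieces and compresses each by a factor of at most $2$. So a kick increases the functional by at most $\log6$. The number of kicks has finite mean, so the functional is finite at $\mu$ and $\tilde\mu$. With finite second moments, this shows that $\mu|\log\mu|$ and $\tilde\mu\log_+\mu$ are integrable.

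Along almost every flow line, $\mu$ is absolutely continuous and $\dot\mu=(\Lambda+1)(\tilde\mu-\mu)$. Let $\Xi_j(0)=0$, and let $\Xi_j'$ be the logarithm clipped to $[-j,j]$. Volume preservation, applied to $\Xi_j(\mu)$, gives $\int(\tilde\mu-\mu)\,\Xi_j'(\mu)=0$. Apply monotone convergence to the positive and negative parts. This shows that $\log\mu$ is $\tilde\mu$-integrable and that $\int(\tilde\mu-\mu)\log\mu=0$.

Put $u=\mu/\Pi$. Combining the last identity with (6) for $\Phi=\mathcal E$ gives
$$\mathrm{KL}(\mu\|\Pi)=\mathbb E_{\mu_0}\log u+\Lambda\,\mathbb E_\mu[\mathsf K\log u-\log u]+\mathbb E_\mu\langle n_0,V\rangle.\tag{7}$$
The first term on the right is at most $\mathrm{KL}(\rho\|\nu)$ by (1). Since $n_0=\mathbb E_gn$, (4) and (5) give
$$\mathbb E_\mu\langle n_0,V\rangle\le\Lambda\,\mathbb E[\alpha;\ \|g\|\le a]+3\beta\sqrt{2\bar{\mathsf k}}.\tag{8}$$

**Part 2. The kicks.** Fix $x$ and $g$ with $\|g\|\le a$. All integrals in this part are over $V$.

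Reflection preserves $\Pi$ and negates $\alpha$. Using $\log t\le t-1$,
$$\int\mu\Big(\mathsf p_1\log\frac{u\circ S_1}u+\alpha\Big)\le\int\mu\,(\mathsf p_1\circ S_1-\mathsf p_1+\alpha)\le\int\mu\,(\alpha-\tfrac12)_+.$$

For the halving map, $\Pi\circ S_2=e^{3z^2/8}\,\Pi$. Therefore
$$\log\frac{u\circ S_2}u=\log\frac{e^{-z^2/8}\,\mu\circ S_2}\mu-\frac{z^2}4\le\frac{e^{-z^2/8}\,\mu\circ S_2}\mu-\frac{z^2}4.$$
Where $\mathsf p_2>0$, we have $z\ge2R\alpha\ge R$, because $\|n\|\le2a$. Since $R\ge2$, it follows that $\mathsf p_2z^2/4\ge(\alpha-\frac12)_+$. Also $\mathsf p_2\le\frac12$ and $\int\mu\circ S_2=2\int\mu$. Hence
$$\int\mu\,\mathsf p_2\log\frac{u\circ S_2}u\le e^{-R^2/8}\int\mu-\int\mu\,(\alpha-\tfrac12)_+.$$

Add the two bounds, integrate over $g$ and $x$, and substitute into (7) and (8). This yields
$$\mathrm{KL}(\rho P\|\nu)+\bar{\mathsf k}=\mathrm{KL}(\mu\|\Pi)\le\mathrm{KL}(\rho\|\nu)+\Lambda e^{-R^2/8}+3\beta\sqrt{2\bar{\mathsf k}}.$$
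The last term is at most $\bar{\mathsf k}/2+9\beta^2$. ∎

### Proof of Proposition 5.2

**Part 1. Transport to a sublevel set.** Put $\mathcal Z=\mathbb E_\gamma e^{-f}$. Let $X\sim\nu$, and let $E$ be an independent standard exponential variable. Then $f(X)+E$ has density $e^{-t}\gamma(f\le t)/\mathcal Z$. Its variance is at most $G^2+1$, by the Poincaré inequality for $\nu$. By Chebyshev's inequality, its density exceeds $1/(6(G+1))$ at some point $t^*$.

Intersecting $\{f\le t^*\}$ with a large ball gives a compact convex set $\mathcal K$ such that
$$\ell_0:=\log\frac{\mathcal Ze^{t^*}}{\gamma(\mathcal K)}\le\log(6a).$$

We use the theorems of Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8). They give a convex function $\varphi$ whose gradient pushes $\rho P$ to $\gamma(\cdot\mid\mathcal K)$. Its Alexandrov Hessian $A$ satisfies
$$\rho P=\gamma(\nabla\varphi)\det A/\gamma(\mathcal K)\qquad\rho P\text{-almost everywhere}.$$
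We may take $\varphi$ finite on $\mathbb R^d$, with $\nabla\varphi\in\mathcal K$.

Define $b=x-\nabla\varphi(x)$ and $b_0=(f(x)-t^*)/a$. Taking logarithms in the last display gives
$$\langle x,b\rangle+ab_0=\tfrac12\|b\|^2+\log\frac{\rho P}\nu-\log\det A-\ell_0.\tag{9}$$
Convexity of $f$ gives
$$\langle n_0,(b,b_0)\rangle\ge t^*-f(\nabla\varphi)\ge0.\tag{10}$$
Since $\gamma(f\le t)\le\mathcal Ze^t$, we have $\mathbb P(t^*-f(\nabla\varphi)\ge r)\le e^{\ell_0-r}$. Moreover, $|b_0|\le\|b\|/2+(t^*-f(\nabla\varphi))/a$. Thus
$$\mathbb Eb_0^2\le\tfrac12\mathbb E\|b\|^2+C.\tag{11}$$

**Part 2. The kick term.** Let $\Phi=\langle v,b\rangle+wb_0$. Given $g$, the mean change of $V$ in a kick, multiplied by $\Lambda$, is $-\mathsf m(g)\,n$. Here
$$\mathsf m(g)=\frac{\Lambda^2}{\|n\|^2}\,\alpha\,(2\mathsf p_1+\mathsf p_2/2)\,\mathbf 1\{\|g\|\le a\}\ge0.$$
The function $\alpha\mapsto\alpha(2\mathsf p_1+\mathsf p_2/2)$ is $2$-Lipschitz and vanishes at $0$. The function $g\mapsto\|n\|^{-2}$ is $a^{-3}$-Lipschitz. Hence, for $\|g\|\le a$,
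$$|\mathsf m(g)-\mathsf m(\nabla f)|\le\frac{8R}a\big(|\langle\xi,v\rangle|+2\|\xi\|\,|z_0|\big).$$
For $\|g\|>a$, the left side is at most $8R|z_0|$.

By (10) and $\mathbb E_g\xi=0$,
$$\Lambda(\mathsf K\Phi-\Phi)\le-\mathbb E_g\big[(\mathsf m(g)-\mathsf m(\nabla f))\langle\xi,b\rangle\big].$$
The variables $g$ and $V$ are independent given $x$. So (4), (5) and $R\beta\le1$ imply
$$\Lambda\,\mathbb E_\mu[\mathsf K\Phi-\Phi]\le CR\beta\,\mathbb E\big[\|b\|\sqrt{1+\mathsf k}\,\big]\le\tfrac14\mathbb E\|b\|^2+C(1+\bar{\mathsf k}).\tag{12}$$

**Part 3. Applying the balance identity.** We have $\mathbb E_{\mu_0}\Phi=0$. If $\varphi$ is smooth, then
$$\dot\Phi=\|v\|^2-v^\top Av+w\langle\nabla f,v\rangle/a-\langle x,b\rangle-ab_0.$$
In general, apply (6) and (12) to mollifications of $\varphi$. Their gradients stay in $\mathcal K$, so (10) remains valid. Their Hessians are bounded, positive semidefinite, and converge to $A$ almost everywhere. Use Fatou's lemma for $v^\top Av$ and dominated convergence for the other terms. Substituting (9), we obtain
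$$\mathrm{KL}(\rho P\|\nu)+\tfrac14\mathbb E\|b\|^2\le\ell_0+\mathbb E\big[\|v\|^2-v^\top Av+\log\det A\big]+\tfrac1a\mathbb E[w\langle\nabla f,v\rangle]-\mathbb E\Phi+C(1+\bar{\mathsf k}).$$

The first expectation on the right is at most $2\bar{\mathsf k}$, by (1) applied conditionally to $(\|v\|^2-v^\top Av)/2$. The next term is at most $2\bar{\mathsf k}+1$, by (5). Finally, (5) and (11) give
$$|\mathbb E\Phi|\le\sqrt{2\bar{\mathsf k}}\,\big(\tfrac32\mathbb E\|b\|^2+C\big)^{1/2}\le\tfrac14\mathbb E\|b\|^2+C(1+\bar{\mathsf k}).$$
The terms in $\mathbb E\|b\|^2$ cancel, which proves the proposition. ∎

### Proof of Proposition 5.3

**Part 1. An exactly invariant process.** In continuous time, an epoch lasts a standard exponential time and makes queries at Poisson rate $\Lambda$. Define an *ideal* process with the same flow and stopping time. It reflects $V$ along $n$ with intensity $\langle n,V\rangle_+$ times the oracle law of $g$, and it discards no gradients.

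Put $\lambda^\pm=\mathbb E_g\langle n,V\rangle_\pm$. The total jump rate is $\lambda^+\le(a+G+\sigma)\|V\|$, so the process does not explode.

Reflection preserves $\Pi$ and negates $\langle n,V\rangle$. So the jumps out of $\Pi$ arrive with density $\lambda^-\Pi$. Unbiasedness gives $\dot\Pi=\lambda^-\Pi-\lambda^+\Pi$ along the flow. Thus $\Pi$ solves the integral equation obtained by conditioning on the last jump.

By induction on the number of jumps, the process started from $\Pi$ has density at most $\Pi$ at every time. Both have mass one, so $\Pi$ is invariant. In particular, ideal epochs started from $\rho\le W\nu$ always have state density at most $W\Pi$.

**Part 2. Contraction.** In this part, norms and inner products of functions are those of $L^2(\Pi)$. Let $u\Pi$ be the state law at the end of an ideal epoch, and let $u_x=\mathbb E_{V\sim\gamma}u$. Invariance and data processing give
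$$\|u_x-1\|^2+\|u-u_x\|^2\le\chi^2(\rho\|\nu).\tag{13}$$

For $\psi\in C_c^\infty(\mathbb R^d)$, put $\mathsf A\psi=\operatorname{tr}\nabla^2\psi-\langle x+\nabla f,\nabla\psi\rangle$. Integration by parts and convexity give Bochner's inequality,
$$\mathbb E_\nu\big[\|\nabla^2\psi\|_{\mathrm F}^2+\|\nabla\psi\|^2\big]\le\|\mathsf A\psi\|^2.$$
Moreover, the functions $\mathsf A\psi$ are dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin et al., 2004).

Set $b_0=\langle\nabla f,\nabla\psi\rangle/a$ and $\Phi=\langle v,\nabla\psi\rangle+wb_0$. The ideal generator maps $\Phi$ to $\mathsf A\psi+\mathcal R$, where
$$\mathcal R=v^\top\nabla^2\psi\,v-\operatorname{tr}\nabla^2\psi+w\langle\nabla b_0,v\rangle-2\,\mathbb E_g\big[(z_+^2-(z_0)_+^2)\langle\xi,\nabla\psi\rangle\big].$$
Both $\Phi$ and $\mathcal R$ have Gaussian mean zero in $V$.

Pointwise, $\|\nabla b_0\|\le\|\nabla\psi\|+\|\nabla^2\psi\|_{\mathrm F}$. The unit vectors along $n$ and $n_0$ differ by at most $2\min\{1,\|\xi\|/a\}$. Therefore
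$$\|z_+^2-(z_0)_+^2\|_{L^2(\gamma)}\le C\min\{1,\|\xi\|/a\}.$$
By (4) and Bochner's inequality, $\|\Phi\|+\|\mathcal R\|\le C\|\mathsf A\psi\|$.

The initial mean of $\Phi$ is zero. So Dynkin's formula at the exponential time gives $\langle u,\Phi\rangle=\langle u,\mathsf A\psi+\mathcal R\rangle$. Hence
$$\langle u_x-1,\mathsf A\psi\rangle=\langle u-u_x,\Phi-\mathcal R\rangle\le C\|u-u_x\|\,\|\mathsf A\psi\|.$$
By density, $\|u_x-1\|\le C\|u-u_x\|$. Together with (13), this shows that each ideal epoch contracts $\chi^2$ by a constant factor. After $j$ ideal epochs, the total variation error is at most $\sqrt We^{-cj}$.

**Part 3. Coupling.** The jump intensities of the ideal process and Algorithm 2 differ in total mass by at most
$$\mathbb E_g\big[\|n\|\,|z|;\ \|g\|>a\big]+2\Lambda\,\mathbb E_g\big[(\alpha-\tfrac12)_+;\ \|g\|\le a\big].$$
In the first term use $|z|\le R+(|z|-R)_+$ and (4). In the second use $\Lambda(\alpha-\frac12)_+\le2a(z-R)_+$.

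Under $\Pi$, the variable $z$ is standard Gaussian given $x$ and $g$. So, under any law bounded by $W\Pi$, the mean discrepancy is at most $3\beta R+CWae^{-R^2/2}$.

Couple the two processes through their common jumps. Each epoch has mean duration one. Hence the probability that they separate during $j$ epochs is at most $j$ times this bound. Adding the error from Part 2 completes the proof. ∎

## C Missing Proof of Section 6

### Proof of Lemma 6.4

**Part 1. One coordinate.** Let $\vartheta(t)=(\tau^2+t^2)/(\tau+t^2)\le1$. For $|t|\ge1$ we have $\vartheta\ge1/2$, so $\mathbb E_\gamma\vartheta\ge1/7$. For $|t|\le2\tau$ we have $\vartheta\le5\tau$. Therefore
$$\nu_1([-2\tau,2\tau])\le60/m.\tag{14}$$
Since $|(\log(r+t^2))''|\le2/r$, the potential of $\nu_1$ is $5m$-smooth.

By Bobkov and Götze (1999), the log-Sobolev constant of the symmetric law $\nu_1$ is at most an absolute multiple of
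$$\sup_{r>0}\ \nu_1([r,\infty))\,\log\frac1{\nu_1([r,\infty))}\int_0^r\frac{dt}{\nu_1(t)}.$$
We have
$$\int_0^1\frac{dt}{\vartheta(t)}\le1+\int_0^\infty\frac{\tau\,dt}{\tau^2+t^2}\le3.$$
So the integral in the supremum is at most $Ce^{r^2/2}/(1+r)$. The tail is at most $7\gamma([r,\infty))\le Ce^{-r^2/2}/(1+r)$. Hence the supremum is bounded independently of $m$.

**Part 2. The perturbation.** Since $\zeta\ge0$ and $\zeta''$ is bounded, $(\zeta')^2\le C\zeta$. It follows that $\|\nabla\Sigma\|^2\le C\Sigma/\tau^2$ and $\|\nabla^2\Sigma\|\le C/\tau^2$. On the support of $\omega$ we have $\Sigma\le480m^2$. Therefore
$$\|\nabla\omega\|\le\frac C{\tau m},\qquad\|\nabla^2\omega\|\le\frac C{\tau^2m^2}.$$
The product rule now gives
$$\|\nabla h_{j,s}\|\le C(\delta/\tau)(I_j+1/m),\qquad\|\nabla^2h_{j,s}\|\le Cm.$$
At most $480m^2$ indices have $I_j(u)=1$. Since $\delta/\tau=96\epsilon$, claim 2 follows.

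The Hessian of the full potential is block diagonal, so its norm is at most $Cm$. The log-Sobolev inequality tensorizes. By the Holley–Stroock principle, a perturbation with $|h_{j,s}|\le\delta$ multiplies the constant of a block by at most $e^{2\delta}$. Thus $\pi_\theta$ has log-Sobolev constant at most $C$.

The function $h_{j,s}$ is odd in $u_j$. Hence, with expectations under $\nu_1^{\otimes m^3}$,
$$1+\chi^2(\pi_0\|\pi_\theta)=(\mathbb E\cosh h_{j,s})^{2m}\le e^{m\delta^2}\le2.$$
This proves claim 1.

**Part 3. The statistic.** Under $\pi_\theta$, the summands of $Y_\theta$ are independent signs. Their common mean is
$$\bar s=\mathbb E\sinh|h_{j,s}|\,/\,\mathbb E\cosh h_{j,s}.$$
By (14) and Markov's inequality, $\omega=1$ with probability at least $3/4$. For large $m$, also $|u_j|\ge\tau$ with probability at least $3/4$. Thus $|h_{j,s}|=\delta$ with probability at least $1/2$, and $\delta/4\le\bar s\le\delta$.

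Finally,
$$\mathbb E_{\pi_\theta}e^{i\tau Y_\theta}=(\cos\tau+i\bar s\sin\tau)^m.$$
The modulus of this number is at least $(1-\frac1{2m})^m\ge1/2$. Its argument $m\arctan(\bar s\tan\tau)$ lies between $\delta\sqrt m/8=12\epsilon$ and $2\delta\sqrt m=192\epsilon\le1$. Its imaginary part is therefore at least $\frac12\sin(12\epsilon)\ge3\epsilon$, which is claim 3. ∎
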